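# Selection of Multiple Bandit Arms under Local Constraints: When the Factor log m Can Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Halving algorithm of Kalyanakrishnan and Stone selects $m$ good arms out of $n$ with $O(\frac{n}{\epsilon^2}\log\frac m\delta)$ pulls. This bound is optimal when $n\ge 2m$, and it has been extended to every matroid constraint. We ask how far it can be improved when the selected arms must be spread out, keeping the original criterion, which judges a set by its worst arm. Let $m\ge2$ slots lie on a line, let each be home to $n/m\ge 2$ arms, and let an arm fill any slot within distance $t\ge1$ of its home. For $\epsilon,\delta\le\frac18$, we prove that the worst-case sample complexity is
$$\Theta\Big(\frac1{\epsilon^2}\Big(n\min\{t,\log m\}+n\log\frac1\delta+m\log m\Big)\Big).$$
Thus the factor $\log m$ on $n$ disappears for constant $t$, but it returns linearly in $t$. On a square grid of slots it is fully present already at distance 1. For spanning trees of multigraphs drawn from a minor-closed class, it can be removed if and only if the class omits some graph.

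## 1. Introduction

We study subset selection with a spreading requirement. From $n$ random variables we must choose $m$ with high means, using few samples, and the chosen ones must between them cover $m$ given positions. The positions might be time slots in a schedule, links of a network, or niches that an evolutionary algorithm keeps populated.

Our starting point is the Explore-$m$ problem of Kalyanakrishnan & Stone (2010), in which any $m$ arms may be chosen. Their Halving algorithm uses $O(\frac n{\epsilon^2}\log\frac m\delta)$ pulls, and Kalyanakrishnan et al. (2012) show that this is optimal for $n\ge2m$. Chen et al. (2016) obtain the same bound for choosing a basis of any matroid. To our knowledge, that is the best worst-case bound available for the constraints considered here.

Chen et al. certify that no exchange of one arm gains more than $\epsilon$. Explore-$m$ asks for less: the *worst* arm returned must be within $\epsilon$ of the best possible worst arm. Without constraints (and with $n\ge 2m$), the two requirements cost the same up to constants. We show that under constraints they can differ by the whole factor $\log m$.

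Our main result determines the cost of the original requirement when the slots lie on a line and each arm can move at most $t$ slots. One might expect $\log m$ to be replaced by $\log t$, since an arm competes for only $2t+1$ slots. The correct factor is $\min\{t,\log m\}$. For constant $t$ and $\delta$, and $n\ge m\log m$, selection therefore takes $O(n/\epsilon^2)$ pulls, the same order as selecting one arm. For $t\ge\log m$ it is as hard as unconstrained selection. The upper bound comes from a general algorithm that also applies to spanning trees. The lower bound hides a good arm using the binary tree mechanism from differential privacy.

Section 2 defines the problem. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bounds. Section 5 discusses earlier work and what remains open.

## 2. Problem Statement

There are $n$ arms, numbered $1,\dots,n$. Pulling arm $a$ produces an independent Bernoulli reward with unknown mean $p_a$, and means may be equal. A known family $\mathcal F$ of $m$-element sets of arms lists the *feasible* answers. Put
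$$v(S)=\min_{a\in S}p_a,\qquad v^*=\max_{S\in\mathcal F}v(S).$$
An algorithm is **$(\epsilon,\mathcal F,\delta)$-optimal** if, on every bandit, with probability at least $1-\delta$ it returns a set $S\in\mathcal F$ with $v(S)\ge v^*-\epsilon$. If every $m$-set is feasible, this is Explore-$m$. Our upper bounds limit the number of pulls on every run. Our lower bounds hold even for the expected number of pulls on the worst bandit.

Throughout, $\mathcal F$ is the family of bases of a matroid. A subset of a feasible set is *independent*. We write $I+a$ for $I\cup\{a\}$, and call $a\notin I$ *addable* to $I$ if $I+a$ is independent. A *completion* of $I$ is a set $J$, disjoint from $I$, with $I\cup J\in\mathcal F$. By the augmentation property, every feasible set contains a completion of every independent set. We consider three families.

**LINE:** Here $n=mg$ with $m,g\ge2$, and the arms form $m$ consecutive *blocks* of size $g$. For an integer $t\ge1$, an arm of block $j$ can fill slot $i$ if $|i-j|\le t$. A set belongs to $\mathrm{Line}(m,g,t)$ if its arms can fill the slots $1,\dots,m$, one arm each. This is a transversal matroid, and $t\ge m-1$ gives Explore-$m$. Two crossing assignments can always be swapped, so the arms may be assigned in increasing order. Hence an $m$-set $S$ is feasible exactly when
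$$\big|\,|S\cap\{1,\dots,jg\}|-j\,\big|\le t\qquad\text{for } j=1,\dots,m.\tag{1}$$

**GRID:** In $\mathrm{Grid}(N,g)$ the $m=N^2$ slots form an $N\times N$ array, and each is home to a block of $g\ge2$ arms. An arm can fill any slot that differs from its home by at most 1 in each coordinate. Feasible sets are again those that can fill all slots.

**TREES:** The arms are the edges of a connected loopless multigraph on $m+1$ vertices, and the feasible sets are its spanning trees.

We use $\ln$ for base $e$ and $\log$ for base 2. Implicit constants are absolute unless stated otherwise.

## 3. Algorithms and PAC Analysis

The algorithm has three layers. Probe tests one arm against a threshold, and is cheap unless it accepts. Build uses probes to assemble a feasible set above the threshold. Guided searches for the threshold. The constraint enters only through Build.

**PROBE:** Probe (Algorithm 1) takes batches of growing size and compares them with slowly falling thresholds. Because the thresholds fall, an arm that passes one stage is unlikely to fail the next, whatever its mean.

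> **Algorithm 1** Probe$(a,\theta,\gamma,\beta)$
>
> 1. Let $k^*\ge 0$ be the least integer with $4^{k^*}\ge\ln(1/\beta)$.
> 2. For $k=0,\dots,k^*$: pull $a$ afresh $\lceil64\cdot4^k/\gamma^2\rceil$ times, and *reject* if the average of this batch is below $\theta_k=\theta-\frac\gamma2\big(1-(\frac34)^{k+1}\big)$.
> 3. *Accept*.

**Lemma 1.** *Let $0<\gamma\le1$ and $0<\beta\le\frac13$. Probe accepts with probability at least $\frac12$ if $p_a\ge\theta$, and at most $\beta$ if $p_a\le\theta-\gamma$. Its number of pulls $Q$ always satisfies $Q=O(\gamma^{-2}\ln\frac1\beta)$. For every $p_a$, we have $\mathbb E[Q\,\mathbf 1\{\text{reject}\}]=O(\gamma^{-2})$.*

*Proof.* We use Hoeffding's inequality throughout. All thresholds lie in $[\theta-\frac\gamma2,\theta-\frac\gamma8]$. If $p_a\ge\theta$, rejection has probability at most $\sum_k e^{-2\cdot4^k}<\frac12$. If $p_a\le\theta-\gamma$, the last stage is passed with probability at most $e^{-32\cdot4^{k^*}}\le\beta$. Stages $0,\dots,k$ use $O(4^k/\gamma^2)$ pulls, which gives the bound on $Q$.

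Rejection at stage $k\ge1$ requires batch $k-1$ to average at least $\theta_{k-1}$ and batch $k$ to average less than $\theta_k$. These thresholds differ by $\frac\gamma8(\frac34)^k$. According to the side of their midpoint on which $p_a$ lies, one fixed batch of the two must deviate by at least half this amount in a fixed direction. The probability is at most $\exp(-\frac18(\frac94)^k)$, and $\sum_k4^k\exp(-\frac18(\frac94)^k)$ converges. □

**BUILD:** Build grows an independent set $I$, one accepted arm at a time. It needs a rule for choosing which arm to probe.

A **guide with step bound $b$** assigns a potential $\Phi(I)\ge0$ to each independent set $I$, and a distribution $\pi_I$ over the arms to each such set with $|I|<m$. Both may depend on the order in which $I$ was built. For addable $a$, write $D_I(a)=\Phi(I)-\Phi(I+a)$. We require $0\le D_I(a)\le b$ and, whenever $|I|<m$,
$$\sum_{a\in J}\pi_I(a)\,D_I(a)\ge1\qquad\text{for every completion }J\text{ of }I.\tag{2}$$
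An arm may thus be probed rarely, provided that accepting it would lower the potential a great deal. Note that (2) forces $b\ge1$.

> **Algorithm 2** Build$(\theta,\gamma,\delta)$
>
> 1. Set $T\leftarrow n+\lceil4\Phi(\emptyset)+4b\ln(3/\delta)\rceil$ and $I\leftarrow\emptyset$.
> 2. Repeat $T$ times:
>    - Draw $a\sim\pi_I$.
>    - If $a$ is addable, run Probe$(a,\theta,\gamma,\frac{\delta}{3T})$. If it accepts, set $I\leftarrow I+a$.
>    - If $|I|=m$, return $I$.
> 3. Return *failure*.

We add two provisions. First, Build returns *failure* rather than exceed $C(T+m\ln m)/\gamma^2$ pulls, where $C$ is a large absolute constant. Second, if $\delta\le1/n$, it skips the procedure above and pulls every arm $\lceil2\gamma^{-2}\ln(2n/\delta)\rceil$ times. It then returns a feasible set whose averages are all at least $\theta-\frac\gamma2$, or *failure* if there is none.

Define
$$\Psi(\delta)=\Phi(\emptyset)+(b+n)\ln\tfrac1\delta+m\ln m .$$

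**Lemma 2.** *Let $0<\gamma\le1$ and $0<\delta\le\frac12$. Build makes $O(\Psi(\delta)/\gamma^2)$ pulls. With probability at least $1-\delta$, any set $S$ it returns has $v(S)>\theta-\gamma$, and it does return a set if $v^*\ge\theta$.*

*Proof.* For $\delta\le1/n$, this follows from Hoeffding's inequality and $\ln(2n/\delta)\le3\ln(1/\delta)$. Assume $\delta>1/n$, and consider the run without the cap on pulls.

We use the following form of the Chernoff bound. Let $X_1,\dots,X_T\in[0,c]$ be adapted random variables, and let $\eta>0$.

- If all conditional means are at least $u$, then $P\big(\sum X_s\le\frac{Tu}2-c\ln\frac1\eta\big)\le\eta$.
- If all conditional means are at most $u$, then $P\big(\sum X_s\ge2Tu+c\ln\frac1\eta\big)\le\eta$.

Both follow from Markov's inequality, since $e^{-x}\le1-\frac x2$ and $e^x\le1+2x$ on $[0,1]$.

*Bad arms.* By Lemma 1, the probability of ever accepting an arm with mean at most $\theta-\gamma$ is at most $\delta/3$.

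*Progress.* Suppose $v^*\ge\theta$. Then the current $I$ always has a completion whose means are all at least $\theta$. By Lemma 1 and (2), the fall $X_s$ of the potential in step $s$ has conditional mean at least $\frac12$. Set $X_s=\frac12$ once a set has been returned. If no set is returned, then
$$\textstyle\sum_sX_s\le\Phi(\emptyset)\le\frac T4-b\ln\frac3\delta ,$$
which has probability at most $\delta/3$.

*Pulls.* Since $T\ge n>1/\delta$, each probe makes $O(\gamma^{-2}\ln T)$ pulls. At most $m$ probes accept, and $m\ln T\le m\ln m+T$. By Lemma 1 and the second Chernoff bound, the rejecting probes make $O(\gamma^{-2}(T+\ln^2T))=O(T/\gamma^2)$ pulls, except with probability $\delta/3$. For large $C$, the cap therefore alters the run with probability at most $\delta/3$. Finally, $T+m\ln m=O(\Psi(\delta))$. □

**GUIDED:** Guided (Algorithm 3) narrows an interval containing $v^*$. Early rounds are coarse, so the last round dominates the cost.

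> **Algorithm 3** Guided$(\epsilon,\delta)$
>
> 1. Let $S$ be any feasible set. Set $\lambda\leftarrow0$, $w\leftarrow1$ and $R\leftarrow\lceil\log_{3/2}(1/\epsilon)\rceil$.
> 2. For $l=1,\dots,R$:
>    - Run Build$(\lambda+\frac{2w}3,\ \frac w3,\ \delta\,2^{-(R-l+1)})$.
>    - If it returns a set, replace $S$ by that set and put $\lambda\leftarrow\lambda+\frac w3$.
>    - Set $w\leftarrow\frac{2w}3$.
> 3. Return $S$.

**Theorem 1.** *For any matroid with a guide, $0<\epsilon<1$ and $0<\delta\le\frac12$, Guided is $(\epsilon,\mathcal F,\delta)$-optimal and makes $O(\Psi(\delta)/\epsilon^2)$ pulls.*

*Proof.* With probability at least $1-\delta$, every call satisfies Lemma 2. Then each round preserves the inequalities $v(S)\ge\lambda$ and $v^*\le\lambda+w$. At the end $w\le\epsilon$, which proves correctness.

The call in round $R-j$ has $\gamma\ge\frac\epsilon3(\frac32)^j$, and $\Psi(\delta2^{-j-1})\le(j+2)\Psi(\delta)$. The bound follows because $\sum_j(j+2)(\frac49)^j$ converges. □

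It remains to construct guides.

**Theorem 2.** *For $0<\epsilon<1$ and $0<\delta\le\frac12$, there are $(\epsilon,\mathcal F,\delta)$-optimal algorithms with the following numbers of pulls.*

*(a) For $\mathrm{Line}(m,g,t)$:*
$$O\big(\epsilon^{-2}(n\min\{t,\log m\}+n\log\tfrac1\delta+m\log m)\big).$$

*(b) For the spanning trees of a multigraph in which, for all $r$, every simple minor on $r+1$ vertices has at most $dr$ edges:*
$$O\big(\epsilon^{-2}(dn\log\tfrac1\delta+m\log m)\big).$$

*Proof.* Write $r=m-|I|$. Every matroid has the guide $\Phi(I)=n(1+\frac12+\dots+\frac1r)$, with $\pi_I$ uniform and $b=n$. Indeed, each of the $r$ terms in (2) equals $1/r$. This recovers the bound of Halving, and proves (a) when $t\ge\log m$.

(a) We give a second guide, with $\Phi(\emptyset)\le(4t+2)n$ and $b=2n$. It maintains left endpoints $x_1\le\dots\le x_r$ and right endpoints $y_1\le\dots\le y_r$ in $\{1,\dots,n\}$. The invariant is that an $r$-set $J$ disjoint from $I$ is a completion exactly when its $i$th smallest arm lies in $[x_i,y_i]$ for every $i$. Initially, $[x_i,y_i]$ is the set of arms that can fill slot $i$.

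For $0\le z\le n$, let $X(z)$, $Y(z)$ and $J(z)$ count the left endpoints, right endpoints and members of $J$ that are at most $z$. The condition on $J$ is equivalent to
$$Y(z)\le J(z)\le X(z)\qquad\text{for all }z.$$

Let $a$ be addable. It belongs to a completion, so it lies in one of the intervals. Let $x$ be the largest left endpoint that is at most $a$, and $y$ the smallest right endpoint that is at least $a$. When $a$ is added, we delete one copy of $x$ and one copy of $y$.

To check the invariant, note that an $(r-1)$-set $J'$ disjoint from $I+a$ completes $I+a$ exactly when
$$Y(z)-\mathbf 1\{z\ge a\}\le J'(z)\le X(z)-\mathbf 1\{z\ge a\}\qquad\text{for all }z.$$
The function $J'$ is nondecreasing, $X$ is constant on $[x,a]$, and $Y$ is constant on $[a-1,y-1]$. So this system is equivalent to
$$Y(z)-\mathbf 1\{z\ge y\}\le J'(z)\le X(z)-\mathbf 1\{z\ge x\}\qquad\text{for all }z,$$
which is the condition for the new endpoints.

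Define
$$\Phi(I)=2\sum_{i=1}^r(y_i-x_i+1).$$
This is nonnegative because a completion exists, and $\Phi(\emptyset)\le2m(2t+1)g=(4t+2)n$. Also $D_I(a)=2(y-x+1)\in[2,2n]$.

To define $\pi_I$, cut $[x_1,y_r]$ just before each left endpoint and just after each right endpoint. This produces fewer than $2r$ cells. Choose a cell uniformly, and then an arm uniformly within it. If an addable arm $a$ lies in a cell of size $c$, that cell is contained in $[x,y]$. Hence
$$\pi_I(a)D_I(a)\ge\frac1{2rc}\cdot2c=\frac1r .$$
Summing over a completion gives (2).

(b) The edges addable to a forest $I$ are those joining two of its $r+1$ components. Group them by the pair of components joined. The groups are the edges of a simple minor, so there are at most $dr$ of them. Let $\pi_I$ choose a group uniformly, and then an edge within it. Let $\Phi(I)$ be $d$ times the number of addable edges.

Adding an edge from a group of size $c$ removes exactly that group from the addable edges. Thus $\pi_I(a)D_I(a)\ge\frac1{drc}\cdot dc=\frac1r$. This is a guide with $\Phi(\emptyset)=b=dn$. □

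For planar multigraphs one may take $d=3$. Every minor-closed class that omits some graph admits a constant $d$, depending only on the class (Mader, 1967).

## 4. Lower Bounds

On the line, the potential in Theorem 2(a) charges each slot for all the arms that could fill it. Neighbouring slots share almost all of these arms, so the charge looks wasteful. We now show that it is unavoidable until it reaches $n\log m$.

In this section $0<\epsilon,\delta\le\frac18$. For a set $H$ of arms, *bandit $H$* has mean $\frac12+2\epsilon$ on $H$ and mean $\frac12$ elsewhere, and $P_H$ denotes probability on it. If $H$ is feasible, then $H$ is the only correct answer. We may assume that the expected number of pulls is finite on every bandit.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. We use Lemma 1 of Kaufmann et al. (2016): for a procedure that stops almost surely, bandits $p,p'$ with means in $(0,1)$, and an event $E$ determined by the run,
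$$\sum_a\mathbb E_p[\text{pulls of }a]\;\mathrm{kl}(p_a,p'_a)\ge\mathrm{kl}\big(P_p(E),P_{p'}(E)\big).\tag{3}$$

**Lemma 3.** *Let $\nu$ be a distribution on sets $H$. For each $H$, fix a list of pairs $(H',E)$, where $E$ is an event and the symmetric differences $H\triangle H'$ within the list are pairwise disjoint. Put*
$$s=\sum_H\nu(H)\sum_{(H',E)}P_H(E),\qquad s'=\sum_H\nu(H)\sum_{(H',E)}P_{H'}(E).$$
*If $s\ge2s'$ and $s>0$, the procedure makes at least $\frac{s}{88\epsilon^2}\ln\frac s{s'}$ pulls in expectation on some bandit.*

*Proof.* Since $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$, the divergence between our two means is at most $22\epsilon^2$ in either direction. Also $\mathrm{kl}(x,y)\ge x\ln\frac xy-x+y$. Sum (3) over each list, average over $H$, and apply the log-sum inequality. With $\rho=s/s'$, the average expected number of pulls $\bar Q$ satisfies
$$22\epsilon^2\bar Q\ge s\big(\ln\rho-1+\tfrac1\rho\big).$$
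For $\rho\ge2$, the bracket is at least $\frac14\ln\rho$. □

The hard bandits have $m-1$ high arms, one short of a feasible set. An algorithm must search such a bandit for an overlooked high arm. The parameter $\kappa$ below measures, roughly, how many different arms of a feasible set could be the overlooked one.

**Lemma 4.** *Let $\nu$ be a distribution on $(m-1)$-sets, $\mu$ a measure of total mass at most 1 on $m$-sets, and $f$ a fixed arm. Let $k\ge2$ and $\kappa\ge1$. Suppose that every $I$ in the support of $\nu$ satisfies:*

1. *$f\notin I$, and $I+f$ is feasible.*
2. *There is a set $A(I)$ of at least $k$ arms outside $I$ such that, for each $a\in A(I)$, the set $I+a$ is feasible and $\mu(I+a)\ge\frac\kappa k\,\nu(I)$.*

*Then every $(\epsilon,\mathcal F,\delta)$-optimal algorithm makes at least $\frac{k}{1000\epsilon^2}\ln\frac\kappa\delta$ pulls in expectation on some bandit.*

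*Proof.* Let $Q$ be the worst-case expected number of pulls. Consider the procedure that runs the algorithm twice. In the first run, pulls of $f$ are answered by a simulated arm of mean $\frac12+2\epsilon$. The second run is unmodified and uses fresh pulls. Call the outputs $S_1$ and $S_2$. This procedure makes at most $2Q$ pulls in expectation.

Apply Lemma 3, listing for each $I$ the pairs $(I+a,E_{I,a})$ with $a\in A(I)$, where
$$E_{I,a}=\{S_1\setminus\{f\}=I,\ \ S_2\ne I+a\}.$$
On bandit $I$, the first run sees bandit $I+f$, so $S_1=I+f$ with probability at least $1-\delta$. When this happens, $E_{I,a}$ holds for all but at most one $a$. Therefore
$$s\ge(1-\delta)(k-1)\ge\tfrac7{16}k .$$

For a feasible set $J$, the events $E_{J\setminus\{a\},a}$ with $a\in J$ are disjoint, since they prescribe different values of $S_1\setminus\{f\}$. On bandit $J$, each of them implies that the second run errs. Hence
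$$s'\le\frac k\kappa\sum_{J\in\mathcal F}\mu(J)\sum_{a\in J}P_J(E_{J\setminus\{a\},a})\le\frac{k\delta}\kappa .$$
As $\kappa/\delta\ge8$, we have $s/s'\ge\frac{7\kappa}{16\delta}\ge\sqrt{\kappa/\delta}\ge2$. Lemma 3 gives $2Q\ge\frac{7k}{32\cdot88\,\epsilon^2}\ln\frac\kappa\delta$, which implies the claim. □

**LINE:** An overlooked arm lowers by one the observed count of high arms in every prefix that contains it. If the high arms are very regularly spaced, this step reveals where to look. We conceal it by adding noise to the prefix counts at $L$ scales. The noise uses up $O(L)$ of the slack in (1), and makes $\kappa$ exponential in $L$.

**Theorem 3.** *Let $m,g\ge2$, $t\ge1$ and $\epsilon,\delta\le\frac18$. For $\mathcal F=\mathrm{Line}(m,g,t)$, every $(\epsilon,\mathcal F,\delta)$-optimal algorithm makes*
$$\Omega\big(\epsilon^{-2}(n\min\{t,\log m\}+n\log\tfrac1\delta+m\log m)\big)$$
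*pulls in expectation on some bandit.*

*Proof.* It suffices to obtain each term separately.

*The term $n\log\frac1\delta$.* Let $I$ consist of the first arm of each of the blocks $1,\dots,m-1$. By (1), $I+a$ is feasible for each of the $k=n-m+1\ge n/2$ other arms. Apply Lemma 4 with $\nu$ concentrated on $I$, with $\mu$ uniform on these $k$ sets, any $f\notin I$, and $\kappa=1$.

*The term $m\log m$.* Let $H$ contain one of the first two arms of every block, chosen by independent fair coins. Then $H$ is feasible. For each block, list the set $H'$ obtained by switching the choice in that block, with the event that the output is $H$. Then $s\ge(1-\delta)m$. For a fixed $H'$, the events paired with it are distinct wrong outputs. Since $\nu$ is uniform, this gives $s'\le\delta$. Lemma 3 now yields the term.

*The term $n\min\{t,\log m\}$.* Put
$$L=\big\lfloor\tfrac1{28}\min\{t,\log m\}\big\rfloor,\qquad K=2^L,\qquad h=14L .$$
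If $L<6$, the first term already covers this one, so assume $L\ge6$. We construct $\nu$ and $\mu$ for Lemma 4.

*Step 1: layout.* Split the blocks into $K$ consecutive *stretches*, each of $\lfloor m/K\rfloor$ or $\lceil m/K\rceil$ blocks. Each stretch has at least $2^{27L}\ge4h$ blocks.

The *background* consists of the first arm of every block, except in the first $h$ blocks of each stretch. It has $m-hK$ arms. An arm is *free* if it is not the first of its block. The number $n_\ell$ of free arms in stretch $\ell$ satisfies
$$4h\le n_\ell\le 2(n-m)/K .$$
Let $f$ be arm 1, which is neither free nor in the background.

*Step 2: noise.* Consider the dyadic subintervals of $\{0,\dots,K-1\}$ of lengths $1,2,4,\dots,K/2$. Give each such interval $U$ an independent variable $Z_U$ with
$$P(Z_U=z)=\tfrac14\big(\tfrac34\big)^z,\qquad z=0,1,2,\dots$$
Set $W_0=W_K=0$, and $W_j=\sum_{U\ni j}Z_U$ for $0<j<K$. Each of these sums has $L$ terms.

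Let $G$ be the event that $W_j\le h-1$ for all $j$. Since $\mathbb E[(7/6)^{Z_U}]=2$, Markov's inequality and a union bound give
$$P(G^c)\le K\cdot2^L\big(\tfrac67\big)^{h}=\Big(4\big(\tfrac67\big)^{14}\Big)^L\le\tfrac12 .$$

*Step 3: the two measures.* For $\ell=1,\dots,K$, define
$$c^+_\ell(Z)=h+W_\ell-W_{\ell-1},\qquad c_\ell(Z)=c_\ell^+(Z)-\mathbf 1\{\ell=K\}.$$
These counts sum to $hK$ and $hK-1$ respectively. On $G$, we have $0\le c_\ell\le2h-1$.

To draw from $\nu$, draw $Z$ conditionally on $G$. Then add to the background a uniformly random set of $c_\ell(Z)$ free arms from each stretch $\ell$, independently across stretches. To draw from $\mu$, do the same with unconditioned $Z$ and the counts $c^+_\ell(Z)$, discarding the draw if some count lies outside $[0,n_\ell]$.

*Step 4: feasibility.* Take $I$ in the support of $\nu$, and consider its excess $|I\cap\{1,\dots,jg\}|-j$. Just before stretch $\ell$, the excess is $W_{\ell-1}\ge0$. Inside the stretch it is at least $W_{\ell-1}-h\ge-h$, and at most
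$$W_{\ell-1}+c_\ell\le h+W_\ell\le2h-1 .$$
Since $2h\le t$, condition (1) holds for $I+a$ whenever $a\notin I$, including $a=f$. Let $A(I)$ be the set of free arms outside $I$. It has at least $k=(n-m)/2\ge n/4$ members.

*Step 5: comparing the measures.* Let $a\in A(I)$ lie in stretch $\ell$. The set $\{\ell,\dots,K-1\}$, which is empty if $\ell=K$, is a disjoint union of at most $L$ of our dyadic intervals. Fix such a decomposition, and obtain $Z'$ from $Z$ by adding 1 to the corresponding variables.

The map $Z\mapsto Z'$ is injective, and it multiplies the probability of each outcome by at least $(3/4)^L$. Moreover, $c^+(Z')$ is the vector $c(Z)$ with its $\ell$th entry raised by one. So the count vector of $I+a$ has $\mu$-measure at least $P(G)(3/4)^L$ times the $\nu$-probability of the count vector of $I$. Given the counts, the free arms are uniform. Therefore
$$\frac{\mu(I+a)}{\nu(I)}\ \ge\ \frac12\Big(\frac34\Big)^L\frac{\binom{n_\ell}{c_\ell}}{\binom{n_\ell}{c_\ell+1}}\ \ge\ \frac12\Big(\frac34\Big)^L\frac1{n_\ell}\ \ge\ \frac{(3/2)^L}{8k}.$$

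Lemma 4 applies with $\kappa=\frac18(\frac32)^L\ge1$. Since $\ln(\kappa/\delta)\ge L\ln\frac32$, it gives $\Omega(nL/\epsilon^2)$. □

Theorems 2(a) and 3 match up to an absolute constant.

**GRID AND TREES:** Short range alone does not remove the factor $\log m$. In two dimensions, chains of displaced arms can cross one another, and range 1 is already enough to make the factor necessary.

**Theorem 4.** *Let $\epsilon,\delta\le\frac18$, and let $N$ exceed an absolute constant. Let $\mathcal F$ be either (a) $\mathrm{Grid}(N,g)$ with $g\ge2$, or (b) the spanning trees of the complete graph $K_N$. Every $(\epsilon,\mathcal F,\delta)$-optimal algorithm makes $\Omega(\frac n{\epsilon^2}\log\frac m\delta)$ pulls in expectation on some bandit.*

*Proof.* (a) Let $q=\lfloor N/2\rfloor$. The background consists of the first arm of every block except $(N,1),\dots,(N,q)$. Call an arm free if it lies in rows $1,\dots,N-1$ and is not the first of its block.

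The background, together with one free arm from each of $q$ distinct rows, is feasible. To see this, place these arms in their home slots and match the $q$ rows with columns $1,\dots,q$. In each such row, shift a chain of arms one step horizontally, so that the doubly occupied slot lies in the matched column. Then, in each such column, shift a chain one step vertically, from the doubly occupied slot to the empty slot in row $N$. Every arm moves at most once in each coordinate.

Let $\mu$ be uniform on these sets, and let $\nu$ be uniform on the analogous sets with $q-1$ rows. Take $f$ to be the first arm of block $(N,1)$. The same routing, using columns $2,\dots,q$, shows that $I+f$ is feasible.

Let $A(I)$ consist of the free arms in rows where $I$ has no free arm. Its size is $k=(N-q)N(g-1)\ge n/4$. Counting the pairs $(I,a)$ in two ways gives $\mu(I+a)/\nu(I)=q/k$. Apply Lemma 4 with $\kappa=q$.

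(b) Let $\mu$ be uniform on the $N^{N-2}$ spanning trees. Let $\nu$ be uniform on the spanning forests with two components, each having at least $N/4$ vertices, that separate vertices 1 and 2. By Cayley's formula, the number of these forests is
$$\sum_{N/4\le j\le3N/4}\binom{N-2}{j-1}j^{j-2}(N-j)^{N-j-2}.$$
By Stirling's formula each term is $\Theta(N^{N-9/2})$, so the sum is $\Theta(N^{N-7/2})$.

Let $f$ be the edge $\{1,2\}$, and let $A(I)$ be the set of edges between the two components. It has at least $k=3N^2/16\ge3n/8$ members. Since $\mu(I+a)/\nu(I)=\Theta(N^{-3/2})$, Lemma 4 applies with $\kappa=\Theta(\sqrt N)$. □

Combining Theorem 4(b) with Theorem 2(b) gives a dichotomy. Fix a minor-closed class of simple graphs, and allow arbitrary edge multiplicities. Spanning trees can be selected throughout the class with $O(\epsilon^{-2}(n\log\frac1\delta+m\log m))$ pulls, with a constant depending on the class, if and only if the class omits some graph.

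**CERTIFIED SETS:** Call a feasible set *certified* if it has the largest sum of means among feasible sets once $\epsilon$ is added to its own arms. This is the criterion of Chen et al. (2016). Without constraints, it is also the property that the stopping rule in Section 4 of Kalyanakrishnan & Stone (2010) aims to establish. The saving in Theorem 2(a) is unavailable under it.

**Theorem 5.** *Let $m,g\ge2$, $t\ge1$ and $\epsilon,\delta\le\frac18$. An algorithm for $\mathrm{Line}(m,g,t)$ that returns a certified set with probability at least $1-\delta$ on every bandit makes $\Omega(\frac n{\epsilon^2}\log\frac m\delta)$ pulls in expectation on some bandit.*

*Proof.* Independently for each block, put a uniformly random arm of the block into $H$ with probability $\frac12$, and otherwise leave the block empty. Then $H$ is independent. A certified set $S$ must contain $H$. Otherwise, for $a\in H\setminus S$, the circuit in $S+a$ contains an arm outside $H$, and exchanging that arm for $a$ gains $2\epsilon$.

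For each arm $a$ in an empty block, list $H'=H+a$ with the event $\{H\subseteq S,\ a\notin S\}$. If there are $u$ empty blocks and $H\subseteq S$, then at least $(g-1)u$ of these events hold. Hence $s\ge(1-\delta)(g-1)m/2\ge7n/32$.

Each listed event says that $H'\setminus S=\{a\}$. For fixed $H'$, these events are disjoint and all are errors. Since $\nu(H)=g\,\nu(H')$, we obtain $s'\le g\delta$. So $s/s'\ge\frac{7m}{32\delta}\ge2$, and Lemma 3 completes the proof. □

## 5. Related Work and Discussion

Even-Dar et al. (2006) and Mannor & Tsitsiklis (2004) determine the sample complexity of selecting one arm. Kalyanakrishnan & Stone (2010) and Kalyanakrishnan et al. (2012) do so for $m\le n/2$ arms. The closest work to ours is that of Chen et al. (2016), whose matroid bound is tight because it includes the unconstrained case. Theorem 2 improves that bound by a factor of up to $\log m$ for the families treated here, under the original Explore-$m$ criterion. Theorem 5 shows that this choice of criterion is essential on the line.

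Zhou & Tian (2022) find a different way in which $\log m$ can disappear, through unequal known variances. Du et al. (2021) give gap-dependent bounds for combinatorial exploration when a set is valued by its worst arm. Our line family is a lattice path matroid (Bonin et al., 2003). The endpoint update in Theorem 2(a) reflects the known fact that these matroids are closed under contraction.

Several of our tools are adapted from elsewhere:

- The noise in Theorem 3 is a one-sided version of the binary tree mechanism of Dwork et al. (2010) and Chan et al. (2011). We use it with a privacy loss proportional to $L$, which suffices because the number of stretches grows faster than the likelihood ratio falls.
- The term $m\log m$ is the familiar cost of recovering many bits from noisy queries (see Feige et al., 1994).
- Theorem 4(b) is a bandit counterpart of the noisy connectivity lower bound of Gu et al. (2025), who also use a random spanning tree split into two large parts. We include it to complete the dichotomy.
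- Testing in batches of growing size, as in Probe, is used by Assadi & Wang (2020). Geometric tolerance schedules go back to median elimination.

Our constants are not optimized, and we make no claim about performance at practical problem sizes. For spanning trees, we have not determined the best dependence on $d$. We also leave open whether the best guide in Theorem 1 is optimal up to constants for every matroid at fixed $\delta$, as it is on the line, on the grid and for complete graphs.
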